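\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort,noadjust]{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prob}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rnm}{\mathbb{R}^{n\times m}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\svd}{svd}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}

\begin{document}

\title{Low-Rank Optimization with Convex Constraints\\ by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frobenius norm approximation under a rank bound and convex constraints is revisited. Grussler, Rantzer and Giselsson expressed the convex envelope of the rank constrained cost through the $r\ast$ norm, and showed that every solution of the resulting relaxation is an average of truncated singular value decompositions determined by a dual solution. Their argument depends on the subdifferential theory of unitarily invariant norms. In this note, both theorems are derived from one completion of a square. The envelope follows because the square is nonnegative. The description of the solutions follows by evaluating it at a single explicit matrix, obtained by raising the small singular values of the solution to a common level. The same argument covers real-valued $r$ and yields the semi-definite representation of the envelope.
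\end{abstract}

\section{Introduction}
Low-rank matrices represent simple models in regression, system identification and model order reduction (see, e.g., \cite{RFP,GRG}). A matrix of given rank that is closest to the data is found by truncating a singular value decomposition (SVD). Truncation, however, tends to destroy properties such as Hankel structure or nonnegativity. One remedy is to keep these convex constraints and to replace the cost, together with the rank bound, by its convex envelope \cite{LO,GRG,ACO}.

Grussler, Rantzer and Giselsson \cite{GRG} base this method on two theorems. The first gives the conjugate and the envelope in terms of the $r$ norm and its dual, the $r\ast$ norm. The second locates all solutions of the relaxation, and it implies that the relaxation is exact whenever a certain singular value gap is present. The published proof of the first theorem is short once three classical results are granted. The proof of the second passes through the subdifferential of the $r$ norm \cite{DV}, and hence through that of a general unitarily invariant norm \cite{Watson}.

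In this note, both theorems are proved in full without those results. We write a given matrix as $M=PB$, where $P$ is a relaxed projection and $B$ arises from $M$ by raising its small singular values. Optimality of the dual solution is then tested against $B$ alone, rather than against all infinitesimal perturbations. The outcome of the test is a sum of two nonnegative terms, and their vanishing gives the second theorem. The matrix theory that we assume is the SVD and the spectral theorem. As in \cite{GRG}, the convex constraints enter through Fenchel duality, whose short proof is included.

Section~\ref{sec:back} fixes the problem and reviews earlier proofs. The approach and the two theorems are presented in Section~\ref{sec:main}. Sections~\ref{sec:real} and~\ref{sec:sdp} treat real-valued $r$ and the semi-definite programming (SDP) representation, and Section~\ref{sec:concl} concludes. Proofs of the lemmas and theorems are collected in the Appendix.

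\section{Background}\label{sec:back}
\subsection{Notations}
We work in $\Rnm$, $n\le m$, with $\ip{X}{Y}:=\trace(X^\T Y)$ and $\|X\|_F^2:=\ip{X}{X}$. An SVD of $A$ is an expansion $A=\sum_{i=1}^n\sigma_iu_iv_i^\T$ with orthonormal $u_i\in\R^n$, orthonormal $v_i\in\R^m$ and $\sigma_1\ge\dots\ge\sigma_n\ge0$. We put $\sigma_{n+1}:=0$.

Fix $r\in\{1,\dots,n\}$, and let $w_i:=1$ for $i\le r$ and $w_i:=0$ for $i>r$. Define
\begin{gather*}
\|A\|_r^2:=\sum_{i=1}^n w_i\sigma_i^2(A),\qquad
\|M\|_{r\ast}:=\sup_{\|Y\|_r=1}\ip{Y}{M},\\
\svd_r(A):=\Big\{\sum_{i=1}^n w_i\sigma_iu_iv_i^\T:\ \sum_{i=1}^n\sigma_iu_iv_i^\T\text{ is an SVD of }A\Big\}.
\end{gather*}
The orthogonal projections of rank $r$ belong to the set of \emph{relaxed projections}
\[
\cP:=\{P\in\R^{n\times n}:\ P=P^\T,\ 0\preceq P\preceq I,\ \trace(P)=r\},
\]
where $\preceq$ is the semi-definite order.

The conjugate of a function $f$ is $f^\ast(D):=\sup_M[\ip{D}{M}-f(M)]$. Directly from this definition, $f^{\ast\ast}$ is convex, $f^{\ast\ast}\le f$ and $f^{\ast\ast\ast}=f^\ast$.

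\subsection{Problem}
Throughout, $N\in\Rnm$ is given, $g:\Rnm\to\R\cup\{\infty\}$ is closed, proper and convex, and
\[
f(M):=\begin{cases}\frac12\|N-M\|_F^2,&\rk(M)\le r,\\ \infty,&\text{otherwise.}\end{cases}
\]
\begin{prob}\label{prob}
Minimize $f(M)+g(M)$ over $M\in\Rnm$.
\end{prob}
The relaxation replaces $f$ by $f^{\ast\ast}$. The task is to compute $f^{\ast\ast}$ and to describe the minimizers of $f^{\ast\ast}+g$.

\subsection{Earlier Proofs}
The computation of $f^\ast$ and $f^{\ast\ast}$ in \cite{GRG} invokes Schmidt's approximation theorem, the correspondence between unitarily invariant norms and symmetric gauge functions, and the conjugacy rule \cite[Corollary~15.3.1]{Rock}. Grussler and Giselsson \cite{GG} treat all unitarily invariant norms by describing a unit ball, and then an epigraph, as a convex hull. Andersson, Carlsson and Olsson \cite{ACO} reach an explicit formula through von Neumann's trace inequality and the analysis of a break index. For $g=0$, they find the minimizers by expanding this formula along line segments.

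For general $g$, the minimizers are described in \cite{GRG} by means of a chain rule and the subdifferential formula of Doan and Vavasis \cite{DV}. That formula rests on Watson's theorem \cite{Watson} and on the Dubovitskii--Milyutin rule for a maximum of convex functions. The more general rank bound in \cite{GGlocal} follows the same route. Recently, Grover and Gupta \cite{GrGu} have computed subdifferentials of this type from a variational expression for the norm.

The ingredients used below have their own history. Lemma~\ref{lem:fan} is Fan's maximum principle \cite{Fan}, in the relaxed form studied by Overton and Womersley \cite{OW}. Relaxed projections are also central to the perspective relaxations in \cite{BCP}. The weights in Lemma~\ref{lem:fac} are the optimal weights in the variational formula \cite{MPS} for the $k$-support norm \cite{AFS}. They reappear, with a matching duality bound, as sampling probabilities in unbiased low-rank approximation \cite{Benzing,BCH}. What this note contributes is the observation that these weights, inserted into \eqref{eq:square}, make the subdifferential computation unnecessary.

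\section{The factorization approach}\label{sec:main}
We begin by comparing the $r$ norm with the quadratic form of a relaxed projection.

\begin{lem}\label{lem:fan}
Let $A\in\Rnm$ and $P\in\cP$. Then
\begin{enumerate}
\item[(i)] $\ip{A}{PA}\le\|A\|_r^2$,
\item[(ii)] if equality holds, then $PA\in\conv(\svd_r(A))$.
\end{enumerate}
\end{lem}
This is proved in Appendix~\ref{app:fan}. Equality occurs for $P=\sum_iw_iu_iu_i^\T$. Hence $\|\cdot\|_r$ is a maximum of seminorms, and it is a norm because it dominates $\sigma_1$.

Completing the square shows, for all $A,B\in\Rnm$ and $P\in\cP$, that
\begin{equation}\label{eq:square}
\|A\|_r^2-2\ip{A}{PB}+\ip{B}{PB}
=\underbrace{\|A\|_r^2-\ip{A}{PA}}_{\ge0}+\underbrace{\ip{A-B}{P(A-B)}}_{\ge0}.
\end{equation}
The first theorem needs only the sign of \eqref{eq:square}, and only for orthogonal projections.

\begin{thm}[{\cite[Theorem~1]{GRG}}]\label{thm:env}
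For all $D,M\in\Rnm$,
\begin{align}
f^\ast(D)&=\tfrac12\|N+D\|_r^2-\tfrac12\|N\|_F^2,\label{eq:conj}\\
f^{\ast\ast}(M)&=\tfrac12\|M\|_{r\ast}^2-\ip{N}{M}+\tfrac12\|N\|_F^2.\label{eq:biconj}
\end{align}
Moreover, $f^{\ast\ast}(M)=f(M)$ whenever $\rk(M)\le r$.
\end{thm}
The proof is in Appendix~\ref{app:env}. Schmidt's formula for the optimal approximation error is not used there. It comes out as the case $D=0$ of \eqref{eq:conj}.

With these formulas, the dual of Problem~\ref{prob} and its convex relaxation read
\begin{align}
-&\min_{D\in\Rnm}\big[f^\ast(D)+g^\ast(-D)\big],\tag{A}\label{eq:A}\\
&\min_{M\in\Rnm}\big[f^{\ast\ast}(M)+g(M)\big].\tag{B}\label{eq:B}
\end{align}
They are linked by the following instance of Fenchel's duality theorem \cite[Theorem~31.1]{Rock}, whose standard proof is recalled in Appendix~\ref{app:dual}.

\begin{lem}\label{lem:dual}
Both \eqref{eq:A} and \eqref{eq:B} have solutions, and their values are finite and equal.
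\end{lem}

A solution of \eqref{eq:B} may have any rank. The next lemma brings every matrix into the form that appears in \eqref{eq:square}.

\begin{lem}\label{lem:fac}
Every $M\in\Rnm$ can be written as $M=PB$ with $P\in\cP$ and $\ip{B}{PB}=\|B\|_r^2$.
\end{lem}
The factors are written down in Appendix~\ref{app:fac}. For example, if $r=2$, then
\[
\diag(3,1,1)=\diag(1,\tfrac12,\tfrac12)\,\diag(3,2,2).
\]
With these factors, the second theorem becomes the equality case of \eqref{eq:square}.

\begin{thm}[{\cite[Theorem~2]{GRG}}]\label{thm:sol}
Let $D^\star$ solve \eqref{eq:A} and $M^\star$ solve \eqref{eq:B}. Let $\sigma_i:=\sigma_i(N+D^\star)$, and let $r+s$ be the last index in $\{1,\dots,n\}$ with $\sigma_{r+s}=\sigma_r$. Then
\[
M^\star\in\conv(\svd_r(N+D^\star))\qquad\text{and}\qquad\rk(M^\star)\le r+s.
\]
If $\sigma_r\ne\sigma_{r+1}$ or $\sigma_r=0$, then $\svd_r(N+D^\star)=\{M^\star\}$.
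\end{thm}
This is proved in Appendix~\ref{app:sol}. The optimality certificates \cite[Propositions~2 and~3]{GRG} are direct consequences.

\begin{prop}\label{prop:exact}
If \eqref{eq:B} has a solution of rank at most $r$, then Problem~\ref{prob} has the same value as \eqref{eq:B}, and its solutions are exactly the solutions of \eqref{eq:B} of rank at most $r$. In particular, if $\sigma_r\ne\sigma_{r+1}$ or $\sigma_r=0$ in Theorem~\ref{thm:sol}, then there is no duality gap, and the element of $\svd_r(N+D^\star)$ is the only solution of Problem~\ref{prob}.
\end{prop}
\begin{proof}
By Theorem~\ref{thm:env}, Problem~\ref{prob} is the restriction of \eqref{eq:B} to matrices of rank at most $r$. This gives the first claim. The second then follows from Lemma~\ref{lem:dual} and Theorem~\ref{thm:sol}.
\end{proof}

The factorization also evaluates the $r\ast$ norm and confirms that $f^{\ast\ast}$ is the convex envelope.

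\begin{cor}\label{cor}
If $M=PB$ as in Lemma~\ref{lem:fac}, then $\|M\|_{r\ast}=\|B\|_r$. Furthermore, $f^{\ast\ast}$ is the largest convex function below $f$.
\end{cor}
\begin{proof}
By \eqref{eq:square}, $2\ip{A}{M}-\|A\|_r^2\le\|B\|_r^2$ for all $A$, with equality at $A=B$. The supremum of the left side is $\|M\|_{r\ast}^2$ by \eqref{eq:ray}, which proves the first claim. By Lemma~\ref{lem:fan}(ii), $M$ is a convex combination $\sum_j\lambda_jX_j$ of matrices $X_j\in\svd_r(B)$. Since $\|X_j\|_F=\|B\|_r=\|M\|_{r\ast}$, every convex $\varphi\le f$ satisfies $\varphi(M)\le\sum_j\lambda_jf(X_j)=f^{\ast\ast}(M)$.
\end{proof}
With $B$ from Appendix~\ref{app:fac}, this recovers the explicit formula of \cite{ACO}.

\section{Real-valued Extension}\label{sec:real}
In \cite{GRG}, real values $r\in[1,n]$ serve as a regularization parameter. The corresponding norms are obtained by using the weights
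\[
w_i:=\min\{1,\max\{0,r-i+1\}\}
\]
in Section~\ref{sec:back}. We define $\svd_r$ with the same weights. They sum to $r$, equal $1$ for $i\le r$ and vanish for $i>\lceil r\rceil$. Therefore the proofs of Lemmas~\ref{lem:fan} and~\ref{lem:fac} apply as written, with $\tau:=\sigma_{\lceil r\rceil}$.

Now let $f^\ast$ and $f^{\ast\ast}$ stand for the right sides of \eqref{eq:conj} and \eqref{eq:biconj}. The second is the conjugate of the first by \eqref{eq:shift} and \eqref{eq:ray}. The first is finite and convex, so it is in turn the conjugate of the second. The proofs of Lemma~\ref{lem:dual} and Theorem~\ref{thm:sol} thus give
\[
M^\star\in\conv(\svd_r(N+D^\star))\qquad\text{and}\qquad\rk(M^\star)\le\lceil r\rceil+s,
\]
where $\lceil r\rceil+s$ is the last index in $\{1,\dots,n\}$ at which $\sigma_i(N+D^\star)=\sigma_{\lceil r\rceil}(N+D^\star)$. The identity $\|M\|_{r\ast}=\|B\|_r$ also keeps its proof.

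\section{SDP-Representation}\label{sec:sdp}
Semi-definite descriptions of the $r\ast$ norm are derived in \cite{GRG,DV} by dualizing an SDP for the $r$ norm. Here an optimal point can be read off from Lemma~\ref{lem:fac}.

\begin{prop}
For all $r\in[1,n]$ and $M\in\Rnm$,
\[
\|M\|_{r\ast}^2=\min\left\{\trace(W):\ \begin{pmatrix}Q&M\\M^\T&W\end{pmatrix}\succeq0,\ Q\in\cP\right\}.
\]
\end{prop}
\begin{proof}
Write $M=PB$ as in Lemma~\ref{lem:fac}. The choice $Q=P$, $W=B^\T PB$ gives the block matrix $(I\ \ B)^\T P\,(I\ \ B)\succeq0$ and $\trace(W)=\|B\|_r^2=\|M\|_{r\ast}^2$. Conversely, multiply any feasible block matrix by $(B^\T\ \ {-I})$ on the left and by its transpose on the right. Taking the trace and using Lemma~\ref{lem:fan}(i) yields $\trace(W)\ge2\ip{B}{M}-\ip{B}{QB}\ge\|B\|_r^2$.
\end{proof}
Inserting this into \eqref{eq:B}, with $I-Q$ as the variable, gives the program in \cite{GRG}.

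\section{Conclusion}\label{sec:concl}
The two theorems behind the $r\ast$ approach have been reduced to the identity \eqref{eq:square}. For the envelope, the gain is that a termwise inequality replaces three cited results. The larger saving concerns the solutions of the relaxation, where one explicit test matrix replaces the subdifferential calculus of unitarily invariant norms. The argument depends on the cost being quadratic, and it does not address the other norms considered in \cite{GG}.

\appendices
\section{Proof of Lemma~\ref{lem:fan}}\label{app:fan}
\begin{proof}
(i) Take an SVD $A=\sum_i\sigma_iu_iv_i^\T$, and put $\tau:=\sigma_r$ and $p_i:=u_i^\T Pu_i\in[0,1]$. Since $\ip{A}{PA}=\sum_ip_i\sigma_i^2$ and $\sum_ip_i=r=\sum_iw_i$,
\[
\|A\|_r^2-\ip{A}{PA}=\sum_{i=1}^n(\sigma_i^2-\tau^2)(w_i-p_i).
\]
Every term is nonnegative, because $w_i=1$ if $\sigma_i>\tau$ and $w_i=0$ if $\sigma_i<\tau$.

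(ii) Let $J:=\{i\le n:\sigma_i=\tau\}$. For $i\notin J$, equality forces $p_i=w_i\in\{0,1\}$, and then $0\preceq P\preceq I$ gives $Pu_i=w_iu_i$. The symmetric matrix $P$ therefore preserves the span of $(u_i)_{i\in J}$. Applying the same orthogonal change of basis to $(u_i)_{i\in J}$ and $(v_i)_{i\in J}$ gives another SVD of $A$. Thus we may assume that $Pu_i=p_iu_i$ for all $i$, so that
\[
PA=\sum_{i=1}^np_i\sigma_iu_iv_i^\T .
\]
The vector $p$ lies in the polytope $\{q\in[0,1]^n:\sum_iq_i=r,\ q_i=w_i\text{ for }i\notin J\}$. A vertex $q$ has at most one entry in $(0,1)$, since two such entries could be perturbed by $\pm(\varepsilon,-\varepsilon)$. As its sum is prescribed, $q$ equals $w$ up to a permutation of $J$. Permuting the terms with indices in $J$ again gives an SVD, so $\sum_iq_i\sigma_iu_iv_i^\T\in\svd_r(A)$. Writing $p$ as a convex combination of vertices finishes the proof.
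\end{proof}

\section{Proof of Theorem~\ref{thm:env}}\label{app:env}
\begin{proof}
Put $A:=N+D$. If $\rk(M)\le r$, then $PM=M$ for some orthogonal projection $P$ of rank $r$. Hence \eqref{eq:square} with $B=M$ gives
\[
\ip{D}{M}-f(M)=\ip{A}{M}-\tfrac12\|M\|_F^2-\tfrac12\|N\|_F^2\le\tfrac12\|A\|_r^2-\tfrac12\|N\|_F^2 .
\]
Equality holds for $M\in\svd_r(A)$, where $\ip{A}{M}=\|M\|_F^2=\|A\|_r^2$. This proves \eqref{eq:conj}. Consequently, for every $M$,
\begin{equation}\label{eq:shift}
\ip{D}{M}-f^\ast(D)=\tfrac12\big[2\ip{A}{M}-\|A\|_r^2\big]-\ip{N}{M}+\tfrac12\|N\|_F^2 .
\end{equation}
Writing $A=tY$ with $t\ge0$ and $\|Y\|_r=1$, we find
\begin{equation}\label{eq:ray}
\sup_A\big[2\ip{A}{M}-\|A\|_r^2\big]=\sup_{t\ge0}\big[2t\|M\|_{r\ast}-t^2\big]=\|M\|_{r\ast}^2,
\end{equation}
which proves \eqref{eq:biconj}. Finally, if $\rk(M)\le r$, then \eqref{eq:shift} equals $f(M)$ at $A=M$, so $f^{\ast\ast}(M)=f(M)$.
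\end{proof}

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}
\begin{proof}
From $\|\cdot\|_r\le\|\cdot\|_F$ we get $\|\cdot\|_{r\ast}\ge\|\cdot\|_F$. Since $g$ has an affine minorant, the closed proper function $f^{\ast\ast}+g$ is coercive and attains a finite minimum $\mu$. By the definition of the conjugate, $f^\ast(D)+g^\ast(-D)\ge-\mu$ for all $D$.

The convex function $v(Z):=\inf_M[f^{\ast\ast}(M+Z)+g(M)]$ is nowhere $+\infty$ and has $v(0)=\mu$. It is therefore finite, and it has a supporting affine function $\mu+\ip{D}{Z}$ at the origin. This means that
\[
\big[\ip{D}{X}-f^{\ast\ast}(X)\big]+\big[\ip{-D}{M}-g(M)\big]\le-\mu\qquad\text{for all }X,M.
\]
Taking suprema shows that $f^\ast(D)+g^\ast(-D)\le-\mu$ for this $D$.
\end{proof}

\section{Proof of Lemma~\ref{lem:fac}}\label{app:fac}
\begin{proof}
Take an SVD $M=\sum_i\sigma_iu_iv_i^\T$. If $\rk(M)\le r$, use $B:=M$ and $P:=\sum_iw_iu_iu_i^\T$. Otherwise, the continuous function $\theta\mapsto\sum_i\min\{1,\sigma_i/\theta\}$ passes from $\rk(M)>r$ towards $0$ on $(0,\infty)$, so it equals $r$ at some $\theta>0$. Set
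\[
b_i:=\max\{\sigma_i,\theta\},\qquad p_i:=\frac{\sigma_i}{b_i},\qquad
B:=\sum_{i=1}^nb_iu_iv_i^\T,\qquad P:=\sum_{i=1}^np_iu_iu_i^\T .
\]
Then $P\in\cP$, $PB=M$, and the $b_i$ are the ordered singular values of $B$. For each $i$, either $b_i=\theta$, or $b_i>\theta$ and $p_i=1$. Hence
\[
\|B\|_r^2-\ip{B}{PB}=\sum_{i=1}^n(b_i^2-\theta^2)(w_i-p_i)\le0,
\]
and Lemma~\ref{lem:fan}(i) gives equality.
\end{proof}

\section{Proof of Theorem~\ref{thm:sol}}\label{app:sol}
\begin{proof}
By Lemma~\ref{lem:dual} and the definition of $g^\ast$,
\[
f^{\ast\ast}(M^\star)=-f^\ast(D^\star)-g^\ast(-D^\star)-g(M^\star)\le\ip{D^\star}{M^\star}-f^\ast(D^\star).
\]
So $D^\star$ attains the supremum that defines $f^{\ast\ast}(M^\star)$. By \eqref{eq:shift}, $A:=N+D^\star$ maximizes $Y\mapsto2\ip{Y}{M^\star}-\|Y\|_r^2$. Write $M^\star=PB$ as in Lemma~\ref{lem:fac} and compare with $Y=B$:
\[
2\ip{A}{PB}-\|A\|_r^2\ \ge\ 2\ip{B}{PB}-\|B\|_r^2=\ip{B}{PB}.
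\]
Thus both terms on the right of \eqref{eq:square} vanish. Since $P\succeq0$, the second gives $M^\star=PB=PA$. The first gives $PA\in\conv(\svd_r(A))$ by Lemma~\ref{lem:fan}(ii).

For the remaining claims, let $U$ be the sum of the eigenspaces of $AA^\T$ with eigenvalues at least $\sigma_r^2$. It has dimension $r+s$ and contains the range of every element of $\svd_r(A)$, hence also that of $M^\star$. If $\sigma_r\ne\sigma_{r+1}$, then $s=0$, and every element of $\svd_r(A)$ equals $\Pi A$, where $\Pi$ is the orthogonal projection onto $U$. If $\sigma_r=0$, every element equals $A$. In both cases, $\svd_r(A)=\{M^\star\}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{RFP}
B.~Recht, M.~Fazel, and P.~A. Parrilo, ``Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization,'' \emph{SIAM Review}, vol.~52, no.~3, pp.~471--501, 2010.

\bibitem{GRG}
C.~Grussler, A.~Rantzer, and P.~Giselsson, ``Low-rank optimization with convex constraints,'' \emph{IEEE Transactions on Automatic Control}, vol.~63, 2018, arXiv:1606.01793.

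\bibitem{LO}
V.~Larsson and C.~Olsson, ``Convex low rank approximation,'' \emph{International Journal of Computer Vision}, vol.~120, 2016.

\bibitem{ACO}
F.~Andersson, M.~Carlsson, and C.~Olsson, ``Convex envelopes for fixed rank approximation,'' 2016, arXiv:1608.07731.

\bibitem{DV}
X.~V. Doan and S.~Vavasis, ``Finding the largest low-rank clusters with Ky Fan $2$-$k$-norm and $\ell_1$-norm,'' \emph{SIAM Journal on Optimization}, vol.~26, 2016, arXiv:1403.5901.

\bibitem{Watson}
G.~A. Watson, ``Characterization of the subdifferential of some matrix norms,'' \emph{Linear Algebra and its Applications}, vol.~170, pp.~33--45, 1992.

\bibitem{Rock}
R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{GG}
C.~Grussler and P.~Giselsson, ``Low-rank inducing norms with optimality interpretations,'' \emph{SIAM Journal on Optimization}, vol.~28, 2018, arXiv:1612.03186.

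\bibitem{GGlocal}
C.~Grussler and P.~Giselsson, ``Local convergence of proximal splitting methods for rank constrained problems,'' 2017, arXiv:1710.04248.

\bibitem{GrGu}
P.~Grover and K.~K. Gupta, ``Properties of best approximations with respect to the Ky Fan $p$-$k$ norm, and the strict spectral approximant of a matrix,'' 2026, arXiv:2603.07498.

\bibitem{Fan}
K.~Fan, ``On a theorem of Weyl concerning eigenvalues of linear transformations I,'' \emph{Proceedings of the National Academy of Sciences}, vol.~35, pp.~652--655, 1949.

\bibitem{OW}
M.~L. Overton and R.~S. Womersley, ``On the sum of the largest eigenvalues of a symmetric matrix,'' \emph{SIAM Journal on Matrix Analysis and Applications}, vol.~13, pp.~41--45, 1992.

\bibitem{BCP}
D.~Bertsimas, R.~Cory-Wright, and J.~Pauphilet, ``A new perspective on low-rank optimization,'' \emph{Mathematical Programming}, 2023, arXiv:2105.05947.

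\bibitem{MPS}
A.~M. McDonald, M.~Pontil, and D.~Stamos, ``New perspectives on $k$-support and cluster norms,'' 2015, arXiv:1512.08204.

\bibitem{AFS}
A.~Argyriou, R.~Foygel, and N.~Srebro, ``Sparse prediction with the $k$-support norm,'' 2012, arXiv:1204.5043.

\bibitem{Benzing}
F.~Benzing, M.~M. Gauy, A.~Mujika, A.~Martinsson, and A.~Steger, ``Optimal Kronecker-sum approximation of real time recurrent learning,'' in \emph{International Conference on Machine Learning}, 2019.

\bibitem{BCH}
L.~P. Barnes, S.~Cameron, and B.~Howard, ``On unbiased low-rank approximation with minimum distortion,'' 2025, arXiv:2505.09647.

\end{thebibliography}
\end{document}
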